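# On the Complexity of Universal Matroid Base Problems with Many Sign Changes

Claude

*Autonomous unpublished manuscript*

**Abstract** The universal minimum matroid base problem asks for a base that minimizes a weighted sum of its sorted element costs. Turner, Ehrgott and Hamacher showed that the greedy algorithm solves it for weights of one sign, and they treated mixed weights according to their sign changes.

We show that sign changes alone do not determine the complexity when the matroid is given by a matrix over the rationals or a fixed finite field. The problem is then polynomial whenever the weight vector consists of a fixed number of non-decreasing blocks and one block of period two, even if the sign changes at every step. In the other direction, we define an index κ of the weight vector and encode one-in-three satisfiability with κ/50 clauses into every rational weight vector. The reduction uses graphic partition matroids and binary encoded costs. For periodic weights with a fixed prefix and suffix, this yields a complete dichotomy: the problem is polynomial if the periodic part has one sign or period two, and NP-hard otherwise. For arbitrary weights from a fixed finite set, bounded κ gives a randomized pseudo-polynomial algorithm.

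**Keywords** Combinatorial optimization · Linear matroids · Universal objective function · Matroid parity · Spanning trees · Complexity dichotomy

**Mathematics Subject Classification** 05B35 · 68Q17 · 90C27

## 1 Introduction

In the words of Iwata and Kobayashi [8], matroid parity is "so general that it requires an exponential number of oracle calls". It nevertheless becomes polynomial once the matroid is given by a matrix. We find the same effect in the *universal minimum matroid base problem* (Univ-MMBP) of Turner, Ehrgott and Hamacher [17]. For a matroid $M=(E,\mathcal B)$ of rank $r$ with $m$ elements, costs $c(e)$ and a weight vector $\lambda$, this problem is

$$\min_{B\in\mathcal B}\ f_\lambda(B):=\sum_{i=1}^r\lambda_i\,c_{(i)}(B),\tag{1}$$

where $c_{(1)}(B)\ge\dots\ge c_{(r)}(B)$ are the costs of the elements of $B$.

By [17, Theorem 1], the greedy algorithm solves (1) if all weights have the same sign. Our aim is to find out which other weight vectors are tractable on linear matroids. For periodic weights we give a complete answer (Theorem 4). Unless P = NP, exactly one further type is polynomial, namely $(\alpha,\beta,\alpha,\beta,\dots)$. Every other periodic pattern with mixed signs is NP-hard, even for spanning trees. Both halves of this statement follow from theorems on weight vectors that need not be periodic.

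Section 2 introduces block partitions of the weight vector and discusses earlier work. Section 3 collects the results on matroid parity that we use.

Section 4 contains the algorithms. A fixed number of non-decreasing blocks together with one block of period two can be handled in deterministic polynomial time (Theorem 1). For several blocks of period two we obtain a randomized pseudo-polynomial algorithm (Theorem 2), and we show that this case contains the exact matching problem.

In Section 5 we prove a hardness theorem that applies to every rational weight vector needing many blocks (Theorem 3). Section 6 derives the dichotomy and two corollaries, and Section 7 lists the cases that remain open.

## 2 Universal Matroid Bases and Weight Blocks

All costs and weights are rational and binary encoded, and $m\ge2$. A *linear matroid* is given by a matrix over $\mathbb Q$ or over a fixed finite field.

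**Definition 1** A *block* is a non-empty interval $I\subseteq\{1,\dots,r\}$. It is

- *one-signed* if its weights are all non-negative or all non-positive,
- *ascending* if $\lambda_i\le\lambda_{i+1}$ whenever $i,i+1\in I$,
- *2-periodic* if $\lambda_i=\lambda_{i+2}$ whenever $i,i+2\in I$,
- *2-descending* if $\lambda_i\ge\lambda_{i+2}$ whenever $i,i+2\in I$.

**Definition 2** The least number of blocks in a partition of $\{1,\dots,r\}$ is denoted by

- $s(\lambda)$ if every block has to be one-signed,
- $q(\lambda)$ if every block has to be ascending or 2-periodic,
- $q^*(\lambda)$ if every block has to be ascending or 2-descending.

The *index* of $\lambda$ is $\kappa(\lambda):=\min\{s(\lambda),q^*(\lambda)\}$.

All four properties pass to sub-blocks. Optimal partitions are therefore found by repeatedly taking the longest admissible block. The number $s(\lambda)-1$ counts the sign changes of $\lambda$ after zeros are deleted.

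Suppose that $\lambda$ takes $h$ distinct values. A 2-descending block then contains at most $2(h-1)$ pairs $i,i+2$ with $\lambda_i>\lambda_{i+2}$. Cutting it after each such $i$ leaves 2-periodic blocks. Hence

$$q^*(\lambda)\le q(\lambda)\le(2h-1)\,q^*(\lambda).\tag{2}$$

Objective (1) goes back to the ordered weighted averages of Yager [18] and the ordered median functions of Nickel and Puerto [13]. It differs from an ordered average of several sum objectives, which is the model of Galand and Spanjaard [5].

The closest earlier work is [17]. For one sign change after position $k$, its Theorem 4 uses $\min\{m^k,m^{r-k}\}$ greedy runs. For $p$ changes from plus to minus, its Theorem 6 solves $m^p$ subproblems and is restricted to uniform matroids. As reported in [17, Section 8], Turner [16] applies matroid intersection when a fixed number of negative weights separates blocks of equal non-negative weights. Klamroth et al. [10] also use matroid intersection, for ordinal objectives. Our enumeration of block boundaries follows this line of work.

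We know of no published polynomial algorithm for linear matroids with unboundedly many sign changes, and of no published NP-hardness result for (1). Table 1 lists some consequences of our theorems. Here $\pi^t$ denotes $t$ consecutive copies of the vector $\pi$.

**Table 1** Complexity of Univ-MMBP on linear matroids

| Weight vector | Complexity | Reason |
|---|---|---|
| $(1,1,0)^t$ | polynomial | greedy algorithm [17] |
| $(1,-1)^t$ or $(2,-1)^t$ | polynomial | Theorem 1 |
| $((1,-1)^t,1,2,\dots,t)$ | polynomial | Theorem 1 |
| $(1,0,-1)^t$ or $(1,1,-1)^t$ | NP-hard | Theorem 4 |
| $((1,-1)^t,(1,1,0)^t)$ | NP-hard | Theorem 3 |

Our reductions specify costs in the following way. Put $W(x):=\lambda_1+\dots+\lambda_x$, with $W(0)=0$.

**Lemma 1** Write the elements of $E$ in a list, and place marks $\mu$ with multipliers $d_\mu\ge0$ between or after them. Let $c(e)$ be the sum of the multipliers of all marks after $e$. If $X_\mu(B)$ is the number of elements of $B$ before $\mu$, then

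$$f_\lambda(B)=\sum_\mu d_\mu\,W(X_\mu(B)).$$

*Proof* Costs do not increase along the list. So $c_{(i)}(B)$ is the sum of those $d_\mu$ with $X_\mu(B)\ge i$. Multiply by $\lambda_i$ and sum over $i$. ∎

## 3 The Matroid Parity Algorithms

Consider a matrix $A$ with $2k$ rows over $\mathbb Q$ or a fixed finite field. Its columns are grouped into pairs, called *lines*, and each line $\ell$ has a weight $\omega_\ell$. A *parity base* is a set of $k$ lines whose $2k$ columns are linearly independent.

**Lemma 2** (Iwata and Kobayashi [8]) In deterministic polynomial time, one can find a parity base of minimum weight or decide that there is none.

**Lemma 3** (Camerini et al. [3]) Let all weights lie in $\{0,\dots,U\}$. With error probability at most $\delta$, one can list all weights of parity bases, with one parity base for each. The time is polynomial in $U$, $\log(1/\delta)$ and the size of $A$.

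We recall the argument for Lemma 3, which works over both kinds of fields. If line $\ell$ has columns $y_\ell,y'_\ell$, then, by Lovász [11],

$$\operatorname{Pf}\Big(\sum_\ell x_\ell\,\xi^{\omega_\ell}\big(y_\ell y_\ell'^{\top}-y'_\ell y_\ell^{\top}\big)\Big)=\sum_P\pm\det(A_P)\,\xi^{\omega(P)}\prod_{\ell\in P}x_\ell ,$$

where $P$ runs over the parity bases. Substitute random values for the $x_\ell$, from an extension field if necessary, and interpolate in $\xi$. This reveals which weights occur. A parity base of a given weight is found by deleting lines as long as that weight survives.

## 4 Universal Weights with Few Blocks

List $E$ by non-increasing cost, and fix a partition of $\{1,\dots,r\}$ into consecutive blocks $I_1,\dots,I_p$. A *split* cuts the list into consecutive non-empty segments $E_1,\dots,E_p$. There are at most $m^{p-1}$ splits. A base $B$ *fits* a split if $|B\cap E_a|=|I_a|$ for all $a$. In that case

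$$f_\lambda(B)=\sum_{a=1}^p f_a(B\cap E_a),\tag{3}$$

where $f_a$ is the universal objective formed with the weights of $I_a$. Every base fits some split. It therefore suffices to find a best fitting base for each split.

### 4.1 One 2-Periodic Block

A *pair block* is a block of even length with weights $(\alpha,\beta,\dots,\alpha,\beta)$, where $\alpha\ge\beta$. Single indices are ascending blocks. By detaching its first and last index where necessary, we can replace any 2-periodic block by at most one pair block and at most two ascending blocks.

**Lemma 4** Let $X\subseteq E$ with $|X|=|I_a|$.

(a) If $I_a$ is ascending, then $f_a(X)$ is the minimum of $\sum_{e\in X}\lambda_{\varphi(e)}c(e)$ over all bijections $\varphi:X\to I_a$.

(b) If $I_a$ is a pair block, then $f_a(X)$ is the minimum weight of a partition of $X$ into pairs, where the pair $\{e,e'\}$ has weight

$$\beta\,(c(e)+c(e'))+(\alpha-\beta)\,|c(e)-c(e')|.\tag{4}$$

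*Proof* Part (a) is the rearrangement inequality.

For (b), let $\gamma_1\ge\dots\ge\gamma_{2k}$ be the costs in $X$. The first terms of (4) add up to the same value for every partition. For each $i$, some pair joins one of the first $2i-1$ elements to a later one, because $2i-1$ is odd. So the differences $|c(e)-c(e')|$ add up to at least $\sum_i(\gamma_{2i-1}-\gamma_{2i})$. Pairing consecutive elements attains this bound and has weight $\sum_i(\alpha\gamma_{2i-1}+\beta\gamma_{2i})=f_a(X)$. ∎

Suppose now that each block is designated either as ascending or as a pair block, and fix a split. Let $S$ be the union of the ascending blocks, and let $M'$ be the direct sum of $M$ and the free matroid on $S$. Its rank $r+|S|$ is even, and we represent it by a matrix of full row rank. The *parity instance* of the split has

- a line $\{e,i\}$ of weight $\lambda_ic(e)$ for every ascending block $I_a$, every $i\in I_a$ and every $e\in E_a$, and
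- a line $\{e,e'\}$ of weight (4) for every pair block $I_a$ and all distinct $e,e'\in E_a$.

Each line receives its own copies of its two columns. Copies of one column are dependent. Hence the parity bases are exactly the partitions into lines of the sets $B\cup S$ with $B\in\mathcal B$. Call a parity base *proper* if it has $|I_a|/2$ lines inside $E_a$ for each pair block $I_a$.

**Lemma 5** A proper parity base exists if and only if a fitting base exists. A proper parity base of minimum weight yields a best fitting base. If there is at most one pair block, every parity base is proper.

*Proof* Let a parity base partition $B\cup S$. For an ascending block $I_a$, its lines match $I_a$ bijectively to $B\cap E_a$, so $|B\cap E_a|=|I_a|$. Thus the parity base is proper if and only if $B$ fits. With a single pair block, the one remaining equation follows from $|B|=r$.

For a fitting base $B$, the partitions of $B\cup S$ into lines arise by choosing, independently for each block, a bijection or a pairing as in Lemma 4. By Lemma 4 and (3), their least weight is $f_\lambda(B)$. ∎

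**Algorithm 1** Univ-MMBP with one 2-periodic block

*Input:* A linear matroid, costs, and weights partitioned into one 2-periodic block and ascending blocks.

1. Replace the 2-periodic block by at most one pair block and at most two single indices.
2. For each split, compute a minimum-weight parity base of its parity instance, if one exists.
3. Take the lightest parity base found, and let $B^*$ be the set of elements of $E$ that it covers.

*Output:* An optimal base $B^*$.

**Theorem 1** Let

- a linear matroid with rational costs and
- a rational weight vector, partitioned into $q$ blocks of which one is 2-periodic and the others are ascending, be given.

Then Algorithm 1 solves Univ-MMBP by at most $m^{q+1}$ minimum-weight parity base computations with $O(m^2)$ lines each. For fixed $q$, it runs in deterministic polynomial time.

*Proof* After Step 1 there are at most $q+2$ blocks. Apply Lemmas 2 and 5 to each split. ∎

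### 4.2 Several Blocks of Either Kind

To match the lower bound of Section 5, we also need an auxiliary bound in terms of $s(\lambda)$, for which we claim no novelty. Its proof adapts the known argument that Pareto optimal allocations arise from picking sequences [1,2].

**Lemma 6** Univ-MMBP is solvable with $m^{O(s(\lambda))}$ rank computations and arithmetic operations.

*Proof* Take $s=s(\lambda)$ one-signed blocks and a split that has a fitting base. Arrange $E_a$ as a queue, cheapest element first if the weights of $I_a$ are non-negative, and most expensive first otherwise. Replacing an element of $X\subseteq E_a$ by an earlier element of the queue does not increase $f_a(X)$.

A *run* starts with $T=\emptyset$. In each step it selects a non-empty queue $a$ from which fewer than $|I_a|$ elements have been accepted, and moves its head into $T$. The head is accepted if it raises the rank of $T$. The accepted elements always form a base of $T$. If $r$ elements are accepted, they form a fitting base.

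Among the best fitting bases, let $B$ have the least sum of queue positions. We claim that some run accepts $B$. Continue a run as long as possible while keeping the accepted set equal to $B\cap T$, and suppose that it stops with $B\not\subseteq T$.

Call $a$ *active* if $E_a$ meets $B\setminus T$. The head $y_a$ of an active queue is neither in $B$ nor spanned by $T$, for otherwise the run could continue. Its fundamental circuit $C(y_a,B)$ therefore meets $B\setminus T$. Draw an arc $a\to a'$ if this circuit meets $(B\setminus T)\cap E_{a'}$. Every active index has an arc to an active index.

Take a shortest directed cycle, possibly a loop. For each of its arcs $a\to a'$, choose $b_{a'}\in C(y_a,B)\cap(B\setminus T)\cap E_{a'}$. As the cycle is shortest, $C(y_a,B)$ contains no other chosen element. We can therefore exchange $b_{a'}$ for $y_a$, one arc after another, without changing the fundamental circuits still to be used. The result is a fitting base in which each $b_a$ is replaced by the earlier element $y_a$ of the same queue. This contradicts the choice of $B$ and proves the claim.

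The state of a run consists of the numbers of removed and of accepted elements in each queue. The state and the selected queue determine whether the head is accepted and which weight multiplies its cost. A best run is thus a shortest path in an acyclic network with at most $(m+1)^{2s}$ nodes. ∎

**Theorem 2** Let

- a linear matroid and
- integer costs and weights of absolute value at most $C$ be given.

Then a randomized algorithm solves Univ-MMBP with probability at least $2/3$. Its running time is $m^{O(\min\{s(\lambda),q(\lambda)\})}$ times a polynomial in $C$ and the input size. If $\lambda$ takes $h$ distinct values, the exponent is $O(h\,\kappa(\lambda))$.

*Proof* If $s(\lambda)\le q(\lambda)$, use Lemma 6. Otherwise put $q=q(\lambda)$ and pass to at most $3q$ blocks, of which at most $q$ are pair blocks and the others are ascending.

Fix a split. All its parity bases have the same number of lines, which is at most $r$. So we may add $2C^2$ to every line weight, after which the weights lie in $\{0,\dots,U\}$ with $U=4C^2$. Next add $(rU+1)(r+1)^{g-1}$ to the weight of each line of the $g$th pair block.

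The new weight of a parity base determines both its old weight and its number of lines in each pair block. Lemma 3 therefore finds a lightest proper parity base. Apply it with $\delta=m^{-3q}/3$ to every split and use Lemma 5. The last assertion follows from (2). ∎

The next result explains the assumptions of Theorems 1 and 2. The *exact matching problem* [14] asks for a perfect matching with exactly $k$ red edges in a graph with red and blue edges. No deterministic polynomial algorithm is known for general graphs (see [6]). For the minimum-weight version with binary encoded weights, we know of no polynomial algorithm even with randomization.

**Proposition 1**

(a) For $\lambda=(1,-1)^t$ and matroids given by an independence oracle, Univ-MMBP requires exponentially many oracle calls.

(b) Minimum-weight exact matching reduces in polynomial time to Univ-MMBP on partition matroids with weights $\pm1$ and $q(\lambda)\le3$. For unweighted exact matching, the costs are polynomially bounded.

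*Proof* (a) Let the ground set be partitioned into pairs, and give both elements of the $g$th pair the cost $g$. Then $f_\lambda\ge0$, and $f_\lambda(B)=0$ if and only if $B$ is a union of pairs. Deciding whether such a base exists takes exponentially many oracle calls [9,12].

(b) Let the graph have $2t$ vertices, none isolated, and $g$ edges with integer weights $w_e\ge0$ of sum $\Omega$. Let $0\le k\le t$. The half-edges at each vertex form a class of capacity one, and we add two coloops. Put

$$\lambda=((1,-1)^k,-1,1,(1,-1)^{t-k}).$$

Then $W(2k+1)=-1$, and $W(x)=x\bmod2$ for all other $x$.

List the red edges, then the coloops, then the blue edges, keeping the two halves of each edge together. In Lemma 1, use the multiplier $w_e$ between the halves of $e$, the multiplier $H=\Omega+1$ after each edge, and the multiplier $H'=gH+2\Omega+1$ between the coloops.

If $B$ does not contain exactly $2k$ red half-edges, then $f_\lambda(B)\ge-gH-\Omega>\Omega-H'$. Otherwise the middle mark contributes $-H'$, and no other mark has count $2k+1$. If $B$ contains just one half of some edge, the first such edge gives $f_\lambda(B)\ge H-H'>\Omega-H'$. The remaining bases correspond to the perfect matchings with $k$ red edges. For them, $f_\lambda(B)+H'$ is the weight of the matching, which is at most $\Omega$. ∎

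## 5 Universal Weights with Many Blocks

An instance of *one-in-three satisfiability* consists of clauses with three literals each. It is solvable if some assignment makes exactly one literal of each clause true. This problem is NP-complete [15].

**Theorem 3** Let

- an instance of one-in-three satisfiability with $N\ge1$ clauses and
- any weight vector $\lambda\in\mathbb Q^r$ with $\kappa(\lambda)\ge50N$ be given.

Then one can construct, in time polynomial in the size of these data, a matroid of rank $r$ with at most $2r$ elements, non-negative rational costs and a number $\theta$ such that the instance is solvable if and only if $\min_Bf_\lambda(B)\le\theta$. The matroid is graphic, and it is a partition matroid with classes of size at most three.

The weight vector is prescribed, so the reduction has to use whatever patterns it contains. We use sign changes to put prices on single elements. We use blocks that are neither ascending nor 2-descending to force four elements into one of the states $1100$ and $0011$. This relation lets us copy a truth value. The idea that relations violating the exchange axiom provide such copies is due to Feder [4].

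### 5.1 Patterns in the Weight Vector

A *window* is a block $[u,v]$ with $\lambda_u<0<\lambda_v$ and only zero weights in between. Distinct windows are disjoint. An *obstruction* is a block that is neither ascending nor 2-descending.

The *reflection* of $\lambda$ is given by $\bar\lambda_i=-\lambda_{r+1-i}$. Reflection maps windows to windows and obstructions to obstructions. The objective with weights $\bar\lambda$ and costs $-c$ equals the objective with weights $\lambda$ and costs $c$. Moreover, adding a constant to all costs changes the objective by a constant. In Theorem 3 we may therefore replace $\lambda$ by its reflection.

**Lemma 7** Let $\kappa(\lambda)\ge50N$ and $n=3N$. Possibly after reflection, there are $4n$ windows and $n$ triples $i<j<k$ with

$$\lambda_i>\lambda_{i+1},\qquad\lambda_j<\lambda_{j+2},\qquad\lambda_k<\lambda_{k+1},\tag{5}$$

such that the intervals $[i,k+1]$ are pairwise disjoint and lie to the right of all these windows.

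*Proof* There are at least $16n$ sign changes, and hence at least $8n$ windows. In an optimal partition for $q^*(\lambda)$, the union of two adjacent blocks is an obstruction. Since $q^*(\lambda)\ge12n$, there are $6n$ disjoint obstructions.

Cut $\{1,\dots,r\}$ after window number $4n$. At most one of the obstructions is cut, so one side contains $3n$ of them, and the other side contains $4n$ windows. After reflection if necessary, the obstructions are on the right.

Divide these obstructions into consecutive groups of three. In each group, the first contains indices $i,i+1$ with $\lambda_i>\lambda_{i+1}$. The second contains indices $j,j+2$ with $\lambda_j<\lambda_{j+2}$. The third also contains an increase over two steps, and hence indices $k,k+1$ with $\lambda_k<\lambda_{k+1}$. ∎

### 5.2 The Reduction

*Proof of Theorem 3* Scale $\lambda$ to an integer vector and put $L=\max_i|\lambda_i|$. Fix windows and triples as in Lemma 7.

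**Step 1: The matroid.** The instance has $n=3N$ occurrences of literals. Each occurrence $o$ receives four *ports* $(o,1),\dots,(o,4)$, and each port $p$ receives three elements $a_p,b_p,z_p$. Given a base, we use the same symbols for the 0/1 indicators of these elements.

If the literal at $o$ is positive, put $\ell_o=a_{o,2}$ and $\bar\ell_o=a_{o,4}$. If it is negative, interchange the two. Order the occurrences of each variable cyclically, and let $o^+$ be the successor of $o$. The classes of the partition matroid are

- $\{b_p,z_p\}$ with capacity one, for each port $p$,
- $\{a_{o,1},a_{o^+,3}\}$ with capacity one, for each occurrence $o$,
- $\{\ell_o,\ell_{o'},\ell_{o''}\}$ with capacity one and $\{\bar\ell_o,\bar\ell_{o'},\bar\ell_{o''}\}$ with capacity two, for each clause with occurrences $o,o',o''$.

These classes have $12n$ elements and total rank $6n$. In Step 2 we add coloops, called *fillers*. The matroid is a direct sum of parallel classes, triangles and coloops, so it is graphic.

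Call a base *consistent* if

$$a_p+b_p=1\quad\text{for all ports }p,\tag{6}$$

$$z_{o,1}=z_{o,2},\qquad z_{o,1}+z_{o,3}=1,\qquad z_{o,1}+z_{o,4}=1\quad\text{for all occurrences }o.\tag{7}$$

In a consistent base we have $a_p=z_p$. The classes of the second kind then give $z_{o,1}=z_{o^+,1}$, so each variable has a well-defined truth value. The indicator $\ell_o$ is the value of the literal at $o$, so each clause has exactly one true literal.

Conversely, take a solution of the instance and let $z_{o,1}$ be the value of the variable at $o$. Define the other indicators by (6), (7) and $a_p=z_p$. This fills every class to its capacity. Thus the instance is solvable if and only if a consistent base exists.

**Step 2: The list.** Assign the windows to the ports and the triples to the occurrences. The list has one part for each port and each occurrence, in the order of their intervals. All port parts therefore come first. Vertical bars denote marks.

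The part of a port $p$ with window $[u,v]$ is

$$\text{first element}\ \ |_0\ \ \text{second element}\ \ |_1\ \ (v-u-1\text{ fillers})\ \ |_2 .$$

Its two elements are $a_p$ and $b_p$, in an order chosen in Step 4. The part of an occurrence with triple $(i,j,k)$ is, with the subscript $o$ omitted,

$$z_1\ z_2\ \ |_1\ \ (j-i\text{ fillers})\ z_3\ \ |_2\ \ (k-j-1\text{ fillers})\ z_4\ \ |_3 .$$

The *nominal count* at a point between parts is the number of fillers so far, plus one for each completed port part and two for each completed occurrence part. Before each part, insert fillers until the nominal count is $u-1$ or $i-1$, respectively. After the part it is $v-1$ or $k$. The intervals are disjoint and increasing, so the required numbers of fillers are non-negative.

At the end, append fillers until the nominal count is $r$. There are then $r-6n$ fillers. The matroid has rank $r$ and $r+6n\le2r$ elements.

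**Step 3: The tests.** Order the conditions (6) and (7) as their parts appear in the list, and within (7) from left to right. If a base satisfies the conditions of all earlier parts, its number of elements before a part equals the nominal count.

To each condition we attach a function of the base, its *test*, with the following property.

(∗) If all earlier conditions hold, the test is zero when its own condition holds, and at least $1/2$ when it fails.

Within a part, let $X_1,X_2,X_3$ be the numbers of base elements before the marks with these labels. The test of a port is

$$T=W(X_1)-W(u)+W(X_2)-W(v-1).$$

If the earlier conditions hold and $y=a_p+b_p$, then $X_1=u-1+y$ and $X_2=v-2+y$. For $y=0,1,2$, the test equals $-\lambda_u-\lambda_{v-1}$, $0$ and $\lambda_{u+1}+\lambda_v$, respectively. The first and last of these are positive integers, so (∗) holds.

The three tests of an occurrence are

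$$\begin{aligned}
G'&=W(X_1)-W(i-1)-\tfrac12(\lambda_i+\lambda_{i+1})(z_1+z_2),\\
G''&=W(X_2)-W(j)-\lambda_{j+1}z_1-\tfrac12(\lambda_j+\lambda_{j+2})(z_1+z_3-1),\\
G'''&=W(X_3)-W(k)-\tfrac12(\lambda_k+\lambda_{k+1})(z_1+z_4-1).
\end{aligned}$$

Assume in each case that all earlier conditions hold. Substituting the possible 0/1 values gives

$$\begin{aligned}
X_1&=i-1+z_1+z_2,&G'&=\tfrac12(\lambda_i-\lambda_{i+1})(z_1-z_2)^2,\\
X_2&=j-1+2z_1+z_3,&G''&=\tfrac12(\lambda_{j+2}-\lambda_j)(z_1+z_3-1)^2,\\
X_3&=k-1+z_1+z_4,&G'''&=\tfrac12(\lambda_{k+1}-\lambda_k)(z_1+z_4-1)^2.
\end{aligned}$$

So (∗) follows from (5).

Number the port tests $T_1,\dots,T_{4n}$ and the occurrence tests $G_1,\dots,G_{3n}$ in order. On every base, each test has absolute value at most $3rL$. With $K=12rL+1$, put

$$\mathcal T=\sum_{p=1}^{4n}K^{4n-p}\,T_p,\qquad\mathcal G=\sum_{g=1}^{3n}K^{3n-g}\,G_g .$$

We have $3rL\sum_{t\ge1}K^{-t}=1/4$. Applying (∗) up to the first violated condition yields:

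- If (6) holds, then $\mathcal T=0$. Otherwise $\mathcal T\ge1/4$.
- If (6) and (7) hold, then $\mathcal G=0$. If (6) holds and (7) fails, then $\mathcal G\ge1/4$.

**Step 4: The multipliers.** Give the mark that occurs in $G_g$ the multiplier $K^{3n-g}$. By the definition of the tests, there are explicit numbers $\rho_p$, independent of the order within the port parts, such that

$$\mathcal G=(\text{contribution of these marks in Lemma 1})+\sum_p\rho_pz_p+\text{const}.$$

The terms $\rho_pz_p$ are supplied by the marks $|_0$. In the part of port $p$, give this mark the multiplier $|\rho_p|/|\lambda_u|$. List $a_p$ first if $\rho_p\le0$, and $b_p$ first otherwise.

Suppose that (6) holds, and let $y$ be the indicator of the first element. The mark contributes

$$\frac{|\rho_p|}{|\lambda_u|}\,W(u-1+y)=\text{const}-|\rho_p|\,y .$$

Since $a_p=z_p$ and $b_p=1-z_p$, this is $\rho_pz_p$ plus a constant in both cases.

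Let $F$ be the total contribution of all marks treated so far, and let $D$ be the sum of their multipliers. We have found an explicit constant $\theta_0$ such that $F-\theta_0=\mathcal G$ on all bases satisfying (6). On every base,

$$|F-\theta_0|<R:=|\theta_0|+rLD+1 .$$

Finally, give both marks that occur in $T_p$ the multiplier $4RK^{4n-p}$, and define the costs by Lemma 1. Then, for an explicit constant $\theta$,

$$f_\lambda(B)-\theta=4R\,\mathcal T(B)+F(B)-\theta_0 .$$

If (6) fails, the right-hand side is greater than $R-R=0$. If (6) holds, it equals $\mathcal G(B)$. Hence $f_\lambda(B)\le\theta$ if and only if $B$ is consistent. All numbers have polynomial encoding length and can be computed in polynomial time. ∎

## 6 Applications to Periodic Weights and Other Families

We first consider weight vectors with a fixed beginning, a repeated pattern and a fixed end. With a pattern of length one, this form already includes the sum, bottleneck and balanced objectives, as well as the $k$-sum and trimmed-mean objectives with fixed parameters.

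**Theorem 4** Let

- a pattern $\pi=(\pi_1,\dots,\pi_g)\in\mathbb Q^g$ and
- two rational vectors $\sigma$ and $\tau$, possibly empty, be fixed.

Consider Univ-MMBP on linear matroids with the weight vectors $(\sigma,\pi^t,\tau)$, $t\ge1$.

(a) If the entries of $\pi$ are all non-negative or all non-positive, or if $\pi_i=\pi_{i+2}$ for all $i$ with indices modulo $g$, then the problem is solvable in deterministic polynomial time.

(b) Otherwise it is NP-hard, even for graphic partition matroids. Under the exponential time hypothesis, it cannot be solved in time $2^{o(m)}$ times a polynomial in the input size.

*Proof* (a) Treat each entry of $\sigma$ and $\tau$ as a block of its own. Apply Lemma 6 in the first case and Theorem 1 in the second.

(b) The cyclic differences $\pi_{i+1}-\pi_i$ add up to zero and do not all vanish, so one of them is negative. For the same reason, one of the cyclic differences $\pi_{i+2}-\pi_i$ is positive. Hence any $g+2$ consecutive positions of $\pi^t$ form an obstruction. They also contain both signs. Therefore

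$$\kappa(\sigma,\pi^t,\tau)\ge\frac{tg}{g+1}\ge\frac t2 .$$

Theorem 3 applies with $t=100N$ and produces a matroid with $m=O(N)$ elements. This proves NP-hardness.

Under the exponential time hypothesis, 3-SAT cannot be solved in time subexponential in the number of clauses [7]. The same holds for one-in-three satisfiability, by the standard replacement of each clause $x\vee y\vee z$ with $(\neg x,x_1,x_2)$, $(y,x_2,x_3)$ and $(\neg z,x_3,x_4)$, where $x_1,\dots,x_4$ are new variables. Since $m=O(N)$, the last assertion follows. ∎

The dichotomy extends to every family that is closed under concatenation, with no restriction on the rational values involved.

**Corollary 1** Let $\Lambda$ be a set of rational weight vectors that is closed under concatenation. If all its members are one-signed, or all are 2-periodic, then Univ-MMBP on linear matroids with $\lambda\in\Lambda$ is polynomial. Otherwise it is NP-hard.

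*Proof* The two polynomial cases follow from [17, Theorem 1] and Theorem 1. Otherwise let $\pi$ be the concatenation of a member with both signs and a member that is not 2-periodic. All vectors $\pi^t$ belong to $\Lambda$, and Theorem 4(b) applies. ∎

For weights from a finite set such as $\{-1,0,1\}$, the index $\kappa$ governs both the upper and the lower bound.

**Corollary 2** Let $\Lambda$ be a set of weight vectors with entries in a fixed finite subset of $\mathbb Q$. Consider Univ-MMBP on linear matroids with $\lambda\in\Lambda$.

(a) If $\kappa$ is bounded on $\Lambda$, the problem with integer costs is solvable in randomized pseudo-polynomial time.

(b) If, for every $N$, a member of $\Lambda$ with $\kappa\ge N$ can be constructed in time polynomial in $N$, the problem is NP-hard.

(c) If $\Lambda$ is a regular language, exactly one of the hypotheses in (a) and (b) holds.

*Proof* Parts (a) and (b) follow from Theorems 2 and 3.

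For (c), let a deterministic automaton with $Q$ states accept $\Lambda$, and let $\kappa$ be unbounded on $\Lambda$. Some member then contains $Q+1$ disjoint windows and also $Q+1$ disjoint obstructions. On its accepting path, two of the windows begin in the same state. This gives a closed walk whose label contains a window. In the same way we obtain a closed walk whose label contains an obstruction.

Insert $N$ copies of each walk into the accepting path. The result is a member of $\Lambda$ of length $O(N)$ with $N$ disjoint windows and $N$ disjoint obstructions. A partition into one-signed blocks has to cut each window, and a partition into ascending or 2-descending blocks has to cut each obstruction. So $\kappa\ge N$. ∎

## 7 Conclusions and Further Remarks

On linear matroids, weighted matroid parity solves universal base problems with up to $r-1$ sign changes. For periodic weights, and for families closed under concatenation, it is the only addition to the one-signed case of [17], unless P = NP. The hardness results hold for graphic partition matroids, so both dichotomies remain valid for spanning trees.

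For general families the classification is not complete, in three respects.

- Theorem 2 is randomized and pseudo-polynomial, whereas Theorem 3 uses exponentially large costs. Corollary 2 is therefore not a dichotomy between P and NP-hardness. By Proposition 1, a polynomial algorithm for all families of bounded index with entries $\pm1$ would solve minimum-weight exact matching.
- If the number of distinct weights is unbounded, $q^*(\lambda)$ can be much smaller than $q(\lambda)$. For example, our results do not settle the vectors $((1,-1)^t,t,t-1,\dots,1)$.
- If $\kappa$ is unbounded but grows more slowly than every power of $r$, Theorem 3 does not give NP-hardness.
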